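# Reusing a Sample for Maxent and Other Bounded-Loss Models: A Characterization by Private Learnability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to fit a model $k$ times on one sample, when the features of each fit are chosen after seeing the earlier fits. We consider bounded losses, a fixed accuracy, and guarantees that hold uniformly over all finite domains and all users. For every nontrivial learning problem, we characterize this number by a single-round stability quantity, up to a factor $O(\log k)$ and a constant factor in the accuracy. We deduce that differential privacy, known to be sufficient for reusing data, is also necessary: a problem can be solved $k$ times from $o(k)$ examples at every accuracy if and only if it is privately learnable, and then $O(\sqrt k\log^2k)$ examples suffice. For binary classification, the dividing line is finite Littlestone dimension. We then show that Structural Maxent models with tree and monomial features and a bounded structural norm are privately learnable under every prior, and so can be refitted at a cost of order $\sqrt k\log k$. For large enough norm bounds, their conditional counterparts need $\Omega(k)$ examples, as do Maxent models over certain families of VC-dimension two.

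## 1. Introduction

Maxent models are widely used in language processing (Berger et al., 1996) and in ecology (Phillips et al., 2006), largely because a practitioner can supply whatever features seem useful. Dudík et al. (2007) gave learning guarantees for regularized versions of these models. Cortes et al. (2015) showed that very rich features, such as large trees, can be used safely if each family is penalized by its Rademacher complexity. They obtained parallel results for density estimation and for conditional models, the latter coinciding with deep boosting (Cortes et al., 2014).

These guarantees require the features to be fixed before the sample is drawn. In practice, a user inspects a fitted model, builds new features, and fits again on the same data. Fresh data for each of $k$ fits restores the guarantees at a cost linear in $k$. The question is when one can do better.

Dwork et al. (2015) and Bassily et al. (2016) showed that differential privacy reduces the cost to about $\sqrt k$. For queries about means this exponent is optimal (Hardt & Ullman, 2014; Steinke & Ullman, 2015), and the dependence on the accuracy is studied by Lyu & Talwar (2024) and Gribelyuk et al. (2026). However, even threshold classifiers cannot be learned privately (Bun et al., 2015; Alon et al., 2019).

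Other sufficient conditions for reuse include compression (Cummings et al., 2016), leave-one-out KL-stability (Feldman & Steinke, 2018) and subsampling (Blanc, 2023). Compression applies to every VC class, at a cost linear in $k$. Ligett & Shenfeld (2019) give a necessary and sufficient condition on the whole interaction of a given mechanism, and Bun et al. (2023) show that several stability notions are equivalent to privacy. To our knowledge, none of this work determines which learning problems admit reuse. Steinke & Ullman (2015) asked whether the correspondence with privacy that they found for arbitrary mean queries persists in more restricted settings.

This paper settles that correspondence for learning problems with a bounded loss. We define the *influence* of a learning algorithm (Section 2.1). Our main result shows that any mechanism that withstands $k$ rounds yields a single-round algorithm of small influence (Section 2.2). A nearly matching generalization bound follows (Section 2.3). Together they give a dichotomy (Section 2.4). Up to logarithms, the cost of a nontrivial learnable problem grows like $\sqrt k$ if it is privately learnable and like $k$ otherwise. No intermediate exponent occurs.

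In Sections 3 and 4, we show that the two models of Cortes et al. (2015) fall on opposite sides, although they use the same features. The density model is privately learnable because its known prior lets us round thresholds without looking at the data. The conditional model is not. We also show that the positive result depends on the geometry of trees, and does not follow from their Rademacher complexity.

All our results are information-theoretic. We do not optimize the dependence on the accuracy, and our lower bounds use domains that grow with $k$.

## 2. Adaptive model fitting

A *task* consists of a finite set $Z$, a countable set $O$ of outputs, a loss $\ell\colon O\times Z\to[0,1]$, and a nonempty closed set $G\subseteq[0,1]^Z$ of comparator losses. The excess loss of $o\in O$ under a distribution $P$ on $Z$ is
$$\Delta(o,P)=\max\Big\{0,\ \mathrm E_P[\ell(o,z)]-\min_{g\in G}\mathrm E_P[g(z)]\Big\}.$$
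This covers both proper and improper learning. An *algorithm on $m$ points* maps each $z\in Z^m$ to a distribution $A(z)$ on $O$. It is *$\alpha$-accurate* if $\mathrm E[\Delta(o,P)]\le\alpha$ for every $P$, where $z\sim P^m$ and $o\sim A(z)$. Throughout, $\alpha\in(0,1]$.

A *problem* is a set of tasks, for example the restrictions of one model to all finite domains. It is *learnable* if for every $\alpha$ there is an $m$ such that each task has an $\alpha$-accurate algorithm on $m$ points. It is *nontrivial* if some task cannot be solved without data: there is an $\alpha_0>0$ such that every distribution $q$ on $O$ has $\mathrm E_{o\sim q}[\Delta(o,P)]\ge\alpha_0$ for some $P$.

Fix a problem. A *mechanism* receives a sample $S\sim\mathcal D^n$, where $\mathcal D$ is an unknown distribution on a finite set $\mathcal X$. In each round $t=1,\dots,k$, a user chooses a task and a feature map $\phi_t\colon\mathcal X\to Z$, and the mechanism returns some $o_t\in O$. The user may know $\mathcal D$ and the mechanism, but learns about $S$ only through the outputs.

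We write $\phi_t\mathcal D$ for the law of $\phi_t(x)$ when $x\sim\mathcal D$. Let $n(k,\alpha)$ be the least $n\ge1$ such that, for every finite $\mathcal X$, some mechanism achieves
$$\mathrm E\Big[\max_{t\le k}\Delta(o_t,\phi_t\mathcal D)\Big]\le\alpha\tag{1}$$
for every $\mathcal D$ and every user.

### 2.1. Principle

Let $h^2(p,q)=\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2$ be the squared Hellinger distance. It is jointly convex, it is at most the relative entropy $D(p\,\|\,q)$, and $\mathrm{TV}(p,q)\le h(p,q)$. The influence of an algorithm $A$ on $m$ points is
$$\mathrm{Inf}_P(A)=\sum_{i=1}^m\mathrm E\big[h^2(A(z),A(z^{(i)}))\big],\qquad \mathrm{Inf}(A)=\sup_P\mathrm{Inf}_P(A),$$
where $z\sim P^m$ and $z^{(i)}$ is $z$ with its $i$th coordinate redrawn from $P$.

Our principle is that each example has a total budget of order one, of which a fit spends its influence. Accordingly, let $s(k,\alpha)$ be the least $m$ such that every task has an $\alpha$-accurate algorithm on $m$ points with
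$$\mathrm{Inf}(A)\le m/k.$$
This definition involves one round and no user. An algorithm can meet it by reading a fraction $1/(2k)$ of its input, as in sample splitting. It can also meet it by depending weakly on every point, as in differential privacy.

### 2.2. Lower bound

The following theorem shows that every mechanism is subject to this principle.

**Theorem 1.** *For every problem, every $k\ge1$ and every $\alpha$,*
$$n(k,\alpha)\ \ge\ \frac{\alpha^2}{41}\,s(k,3\alpha).$$

The proof is given in Appendix A. The user tracks, for each member of a population, the posterior probability that it belongs to the sample. Averaging the mechanism over this posterior gives an ordinary learning algorithm. Whenever that algorithm has large influence under some $P$, the user submits data drawn from $P$, and the sum of the posterior entropies drops proportionally. This cannot happen in most rounds.

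### 2.3. Generalization bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every problem, every $k\ge1$ and every $\alpha\le1/5$,*
$$n(k,5\alpha)\ \le\ \frac{C\log(2k/\alpha)}{\alpha^2}\Big(s(k,\alpha)+\sqrt k\Big).$$

*Proof.* Let $m=s(k,\alpha)$, $R=\lceil\log_2(2k/\alpha)\rceil$ and $\theta=\log(2kR/\alpha)/(n\alpha)$, and assume $n\ge2m$. In round $t$, let $\widehat P_t$ be the empirical distribution of $\phi_t(x_1),\dots,\phi_t(x_n)$. The mechanism runs the algorithm for the current task $R$ times, each time on $m$ independent draws from $\widehat P_t$. It returns one of the $R$ candidates, choosing $o$ with probability proportional to $\exp(-\theta\sum_i\ell(o,\phi_t(x_i)))$.

By Markov's inequality, each candidate has $\Delta(o,\widehat P_t)\le2\alpha$ with probability at least $1/2$. The empirical loss of the selected candidate exceeds that of the best one by more than $\alpha$ with probability at most $Re^{-\theta n\alpha}=\alpha/(2k)$. Thus, with probability at least $1-\alpha$, all rounds have $\Delta(o_t,\widehat P_t)\le3\alpha$, and
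$$\mathrm E\big[\max_t\Delta(o_t,\widehat P_t)\big]\le4\alpha.\tag{2}$$

We may assume that the user is deterministic. Let $\tau$ be the sequence of all candidates and selections. Let $\tau_i$ be the same sequence for the mechanism that ignores $x_i$, both in the draws and in the sum. Let $d_i$ be the total variation distance between the laws of $\tau$ and $\tau_i$ given $S$.

Given any history, consider the squared Hellinger distance between the next steps of the two mechanisms, averaged over $i$. It is at most $4m/(kn)$ for a candidate, by Lemma 10, and at most $\theta^2$ for a selection, by Lemma 11. Lemma 9 and Jensen's inequality give
$$\frac1n\sum_{i=1}^nd_i\le2\sqrt{4Rm/n+k\theta^2}\le\frac\alpha4,$$
provided that $n\ge512Rm/\alpha^2$ and $n\ge12\sqrt k\log(2kR/\alpha)/\alpha^2$.

As in Bassily et al. (2016), we now single out the worst round. Let $t$ maximize $\Delta(o_t,\phi_t\mathcal D)$, and let $g$ be a best comparator for $\phi_t\mathcal D$. Set $F_\tau(x)=\ell(o_t,\phi_t(x))-g(\phi_t(x))$, or $F_\tau=0$ if the maximum is zero. Then $\mathrm E_{\mathcal D}[F_\tau]$ is the maximum in (1), and $\mathrm E_S[F_\tau]$ is at most the maximum in (2).

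The quantity $\mathrm E_{\mathcal D}[F_\tau]-F_\tau(x_i)$ lies in $[-2,2]$. It has mean zero when $\tau$ is replaced by $\tau_i$, which is independent of $x_i$. Its mean is therefore at most $4\,\mathrm E[d_i]$. Averaging over $i$ and adding (2) gives $5\alpha$. ∎

For a nontrivial problem and small $\alpha$, we have $s(k,\alpha)=\Omega(\sqrt k)$ by Lemma 13. The additive term is then absorbed, and Theorems 1 and 2 give the characterization stated in the abstract.

### 2.4. Dichotomy

An algorithm is *$(\epsilon,\delta)$-private* (Dwork et al., 2006) if $A(z)(W)\le e^\epsilon A(z')(W)+\delta$ for all $W\subseteq O$ and all inputs $z,z'$ differing in one coordinate. A problem is *privately learnable* if for every $\alpha$ there is a function $m(\delta)=o(1/\delta)$, as $\delta\to0$, such that each task has an $\alpha$-accurate $(1,\delta)$-private algorithm on $m(\delta)$ points.

**Proposition 3.** *The following are equivalent.*

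*(a) The problem is privately learnable.*

*(b) For every $\alpha$ there is an $m$ such that each task has an $\alpha$-accurate algorithm on $m$ points with influence at most $1/144$.*

*(c) For every $\alpha$ there is a $C$ such that, for all $\epsilon,\delta\in(0,1/2]$, each task has an $\alpha$-accurate $(\epsilon,\delta)$-private algorithm on $\lceil C\log(1/\delta)/\epsilon\rceil$ points.*

This is a variant of the known equivalences between privacy, replicability and stability in total variation (Ghazi et al., 2021; Bun et al., 2023; Kalavasis et al., 2023). Appendix C gives a direct proof.

**Theorem 4.** *Consider a nontrivial learnable problem. For every sufficiently small fixed $\alpha$, the following holds as $k\to\infty$.*

1. *If the problem is privately learnable, then $n(k,\alpha)$ is $\Omega(\sqrt k)$ and $O(\sqrt k\log^2k)$.*
2. *Otherwise, $n(k,\alpha)$ is at least $\alpha^2k/6000$ and is $O(k\log k)$.*

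*Proof.* In the first case, apply (c) with $\epsilon=1/(2\sqrt k)$ and $\delta=1/(8k)$. By Lemma 11, each coordinate has influence at most $1/k$, so $s(k,\alpha/5)=O(\sqrt k\log k)$. Theorem 2 gives the upper bound. Theorem 1 and Lemma 13 give the lower bound.

In the second case, (b) fails at some accuracy $\alpha_1$. For $\alpha\le\alpha_1/3$, this forces $s(k,3\alpha)>k/144$, and Theorem 1 gives the lower bound. Any algorithm on $m$ points has influence at most $2m$, which is unchanged if its input is padded to $2km$ points. Hence $s(k,\alpha/5)=O(k)$, and Theorem 2 gives the upper bound. ∎

The theorem does not assume that the mechanism is private. It shows that if any mechanism has sublinear cost at every accuracy, then a private learner exists.

For a class $H$ of binary classifiers, consider agnostic learning with the zero-one loss. There is one task for each finite subset $U$ of the domain, with $Z=U\times\{\pm1\}$ and $O=\{\pm1\}^U$. We use two known results.

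- If $H$ has finite Littlestone dimension, then it has an agnostic $(1,\delta)$-private learner whose sample size, at fixed accuracy and confidence, is polylogarithmic in $1/\delta$ (Bun et al., 2020; Alon et al., 2020).
- Suppose a possibly improper learner on $m$ points has error at most $1/16$ with probability $15/16$ on every realizable distribution, and is $(0.1,\delta)$-private with $\delta\le c/(m^2\log m)$ for a small absolute constant $c$. Then $m=\Omega(\log^*L)$, where $L$ is the Littlestone dimension of the class (Alon et al., 2019).

By Proposition 3(c), the second result rules out private learnability when the Littlestone dimension is infinite. Theorem 4 then gives the following.

**Corollary 5.** *Let $H$ have finite VC-dimension and at least two elements. For small fixed $\alpha$ and up to logarithmic factors, $n(k,\alpha)$ is of order $\sqrt k$ if $H$ has finite Littlestone dimension, and of order $k$ otherwise.*

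## 3. Structural Maxent models

Fix $d\ge1$ and $B\ge1$. A task is specified by a finite set $Z\subset[-1,1]^d$ and a prior $\mu$ with full support on $Z$. Let $H_j$ contain the following features:

- the decision trees with at most $j$ internal nodes, questions of the form $z_a\le\theta$, and leaves in $\{0,1\}$;
- the functions $(1\pm\psi)/2$, where $\psi$ is a monomial of degree at most $j$.

The complexity bounds used by Cortes et al. (2015) grow like $\sqrt j$. We therefore compete with the structural ball
$$\mathcal F_B=\Big\{\sum_lw_lh_l:\ h_l\in H_{j_l},\ \sum_l|w_l|\sqrt{j_l}\le B\Big\}.$$

Each $f$ defines a Gibbs distribution $\mathsf p_f=\mu e^f/\mathrm E_\mu[e^f]$. Its log-loss relative to the prior is $-\log(\mathsf p_f(z)/\mu(z))$. Outputs are functions $f\colon Z\to[0,B]$, taken from a countable dense set that contains the outputs of the algorithm below. For outputs and comparators the loss lies in $[-B,B]$, and we rescale it to $[0,1]$. Accuracy $\alpha$ thus means an excess log-loss of $2B\alpha$.

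We call the set of all these tasks the *Structural Maxent problem*. In each round the user supplies $d$ new raw features $\phi_t$. If $\mathcal X$ carries a prior $\mathsf p_0$ and $\mu=\phi_t\mathsf p_0$, our excess loss is the usual excess log-loss of the model proportional to $\mathsf p_0e^{f\circ\phi_t}$, rescaled.

### 3.1. Principle

The means of all threshold features cannot be estimated privately (Bun et al., 2015), so we cannot enforce the Maxent constraints. To reduce the log-loss, however, we only need a feature $h$ for which $\mathrm E_P[h]-\mathrm E_{\mathsf p_f}[h]$ is large. Enlarging $h$ cannot decrease the first term, whatever $P$ is. The second term is known to the algorithm. We can therefore round every tree upward to the quantiles of the current model, which leaves a number of candidates independent of $|Z|$.

Brackets were used for smoothed learning by Haghtalab et al. (2020), and Afzali et al. (2026) show that learnable classes of distributions are privately learnable in total variation. Our guarantee concerns the excess log-loss and makes no assumption on $P$.

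### 3.2. Algorithm

Figure 1 gives the pseudocode. It is a private Frank–Wolfe method (Talwar et al., 2015) whose dictionary is rebuilt at each step.

> **PrivateStructMaxent**$(\alpha,\epsilon)$
>
> 1. $\gamma\leftarrow\alpha/2$; $J\leftarrow\lceil\gamma^{-2}\rceil$; $\eta\leftarrow1/\lceil B/\gamma\rceil$; $f\leftarrow0$
> 2. **repeat** $T=\lceil\eta^{-1}\log(1/\gamma)\rceil$ times:
>    - $\mathcal A\leftarrow\{0\}\cup\{Bu/\sqrt j:\ j\le J,\ u\in U_j(\mathsf p_f)\}$
>    - on a new block of examples, privately select $a\in\mathcal A$ to maximize $\mathrm E_P[a]-\mathrm E_{\mathsf p_f}[a]$, with expected shortfall at most $\gamma B$
>    - $f\leftarrow(1-\eta)f+\eta a$
> 3. **return** $f$

*Figure 1.* The rounded families $U_j$ are those of Lemma 14, and the selection rule is that of Lemma 12. The output belongs to $\mathcal F_{\sqrt2B}$.

**Theorem 6.** *For every finite $Z$, every prior $\mu$ and every $\epsilon\in(0,1]$, PrivateStructMaxent is $\alpha$-accurate and $(\epsilon,0)$-private, and uses*
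$$O\big(B\alpha^{-5}\epsilon^{-1}\log(2/\alpha)\log(2d/\alpha)\big)$$
*examples. Consequently, the Structural Maxent problem satisfies*
$$n(k,\alpha)=O\big(B\alpha^{-7}\log(2/\alpha)\log(2d/\alpha)\cdot\sqrt k\,\log(2k/\alpha)\big).$$
*For small fixed $\alpha$, it also satisfies $n(k,\alpha)=\Omega(\sqrt k)$.*

The proof is given in Appendix D.

### 3.3. Other feature families

A small Rademacher complexity is not enough for this conclusion.

**Theorem 7.** *For every $B\ge6$, there are finite sets $Z_M$ and families of binary features on them, for $M=1,2,\dots$, each of VC-dimension at most two, with the following property. Consider the Maxent problem with uniform priors, comparators of $L_1$-norm at most $B$, and outputs with values in $[0,B]$. It is not privately learnable, and $n(k,\alpha)=\Omega(k)$ for small fixed $\alpha$.*

The features are neighborhoods of paths in an expander of large girth. The proof is given in Appendix E.

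## 4. Conditional Structural Maxent models

We now keep the features of Section 3 and predict a binary label. A task has $Z=U\times\{\pm1\}$, with $U\subset[-1,1]^d$ finite, so the user chooses both the raw features and the label. Outputs are rational-valued functions $f\colon U\to[-B,B]$. The loss is $\log(1+e^{-yf(u)})/(B+1)$, and the comparators come from $\mathcal F_B$. This problem is learnable by standard Rademacher complexity bounds.

**Theorem 8.** *For every $d\ge1$ and $B\ge14$, the conditional Structural Maxent problem satisfies $n(k,\alpha)\ge\alpha^2k/6000$ for all $k$ and all sufficiently small $\alpha$.*

*Proof.* Suppose the label is determined by a threshold feature $h$. The function $\frac B2h-\frac B2(1-h)$ belongs to $\mathcal F_B$ and has logistic loss at most $e^{-B/2}$. The sign of the output of an $\alpha$-accurate algorithm therefore has expected error at most
$$\frac{e^{-B/2}+(B+1)\alpha}{\log2},$$
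which is below $1/256$ for small $\alpha$. By Markov's inequality, its error is at most $1/16$ with probability $15/16$.

If the problem were privately learnable, Proposition 3(c) would give such a learner with $\epsilon=0.1$, with $\delta$ exponentially small in the sample size, and with a sample size independent of $U$. Thresholds have unbounded Littlestone dimension, so this contradicts the result of Alon et al. (2019) quoted in Section 2.4. The lower bound in the second case of Theorem 4, whose proof uses only the failure of private learnability, now applies for every $k$. ∎

Theorems 7 and 8 rest on $\log^*$ lower bounds, so their hard domains are extremely large. They rule out sublinear guarantees that are independent of the domain size, as the Rademacher bounds are.

## 5. Conclusion

For bounded losses and uniformly over finite domains, we showed that the cost of refitting a model is governed by the influence of a single fit. That cost is sublinear in the number of fits exactly when the problem is privately learnable. Structural Maxent models with trees and monomials have this property. For large enough norm bounds, their conditional counterparts do not. We leave open a combinatorial description of the feature families for which Maxent is privately learnable. Theorems 6 and 7 show that finite Littlestone dimension is not necessary and that finite VC-dimension is not sufficient.

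## A. Lower bound

*Proof of Theorem 1.* Assume that $n=n(k,\alpha)$ is finite, and let $N=\lceil40n/\alpha^2\rceil\le41n/\alpha^2$. Suppose that $s(k,3\alpha)>N$. Then there is a task such that every algorithm $A$ on $N$ points admits a distribution $P$ with
$$\text{(I)}\ \ \mathrm E[\Delta(o,P)]>3\alpha\qquad\text{or}\qquad\text{(II)}\ \ \mathrm{Inf}_P(A)>N/k.$$
We construct a user who submits this task in every round and violates (1).

**The population.** We hide the unsampled values with one-time pads, as in Hardt & Ullman (2014) and Steinke & Ullman (2015). Identify $Z$ with a cyclic group, let $\mathcal X=[N]\times Z^k$, and fix a mechanism satisfying (1) on $\mathcal X$. Draw independent uniform keys $\kappa_1,\dots,\kappa_N\in Z^k$, and let $\mathcal D$ be uniform on the points $(i,\kappa_i)$. Since (1) holds for every choice of keys, it holds on average. All probabilities below include the keys.

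Let $I\subseteq[N]$ be the set of sampled indices. In round $t$, the user picks a vector $z\in Z^N$ and submits
$$\phi_t(i,\kappa)=c_i+\kappa(t),\qquad\text{where } c_i=z_i-\kappa_i(t).$$
Then $\phi_t\mathcal D$ is the empirical distribution of $z$. The choice of $z$ will depend only on fresh coins and on the history $\mathcal H_{t-1}$ of the user's earlier draws and the earlier outputs.

The values $c_i$ for $i\notin I$ are uniform, and jointly independent of $z$, of $\mathcal H_{t-1}$ and of the mechanism's state before round $t$. Given that state, which includes the sample, the law of $o_t$ therefore depends on $z$ only through $(z_i)_{i\in I}$.

**The user.** Condition on $\mathcal H_{t-1}$. Let $\pi_i=\Pr[i\in I\mid\mathcal H_{t-1}]$ and $K=\{i:\pi_i>1/2\}$. Since $\sum_i\pi_i\le n$, we have $|K|\le2n$. For $y\in Z^N$, let $z(y)$ be $y$ with its coordinates in $K$ replaced by $0$.

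Let $A(y)$ be the law of $o_t$ when $z(y)$ is submitted, averaged over the conditional law of the mechanism's state. This is an algorithm on $N$ points, determined by $\mathcal H_{t-1}$. The user chooses a $P$ satisfying (I) if one exists, and a $P$ satisfying (II) otherwise. We call the round of type I or II accordingly. The user then draws $y\sim P^N$ and submits $z(y)$.

**Rounds of type II.** For $i\notin K$, define $A_i(y)$ like $A(y)$, but conditioning also on $i\notin I$. It does not depend on $y_i$. For independent copies $V,V'$ of a random vector and any fixed vector $b$, we have $\mathrm E\|V-V'\|^2\le2\,\mathrm E\|V-b\|^2$. Applying this to $V=\sqrt{A(y)}$, with all coordinates but $y_i$ fixed, gives
$$\mathrm E\big[h^2(A(y),A(y^{(i)}))\big]\le2\,\mathrm E\big[h^2(A_i(y),A(y))\big]\le2\,\mathrm E\big[D(A_i(y)\,\|\,A(y))\big].\tag{3}$$
For $i\in K$, the left-hand side is zero.

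Let $\Psi_{t-1}=\sum_i\mathrm{Ent}(\pi_i)$, where $\mathrm{Ent}$ is the binary entropy in nats. The expected decrease of the $i$th term in round $t$ is the mutual information between $1_{i\in I}$ and $(y,o_t)$. It is nonnegative. Since $y$ is independent of $I$, for $i\notin K$ it is at least
$$(1-\pi_i)\,\mathrm E\big[D(A_i(y)\,\|\,A(y))\big].$$
Using $\pi_i\le1/2$ and (3), we obtain
$$\mathrm E[\Psi_{t-1}-\Psi_t\mid\mathcal H_{t-1}]\ge\tfrac14\,\mathrm{Inf}_P(A).$$
In a round of type II, the right-hand side exceeds $N/(4k)$. Also $\Psi_k\ge0$ and $\Psi_0\le N\,\mathrm{Ent}(1/40)\le N/8$. The expected number of rounds of type II is therefore at most $k/2$.

**Rounds of type I.** Let $g$ be a best comparator for $P$, and let $u=\ell(o_t,\cdot)-g$, which takes values in $[-1,1]$. Given $\mathcal H_{t-1}$, $I$ and $o_t$, the values $z_i$ for $i\notin I\cup K$ are independent with law $P$. There are at most $3n$ other coordinates. Thus
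$$\mathrm E\big|\mathrm E_{\phi_t\mathcal D}[u]-\mathrm E_P[u]\big|\le\frac{6n}N+\frac1{\sqrt N}\le\frac\alpha2.$$
We have $\Delta(o_t,\phi_t\mathcal D)\ge(\mathrm E_{\phi_t\mathcal D}[u])_+$ and $\Delta(o_t,P)=(\mathrm E_P[u])_+$. The conditional expectation of $\Delta(o_t,\phi_t\mathcal D)$ is therefore at least $5\alpha/2$.

In expectation, at least half of the rounds are of type I. The expected average of $\Delta(o_t,\phi_t\mathcal D)$ over the rounds is then at least $5\alpha/4$, which contradicts (1). ∎

## B. Composition and resampling

The first lemma is a form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024).

**Lemma 9.** *Let $p$ and $q$ be laws of finite sequences on a countable set, generated by conditional laws $p_t$ and $q_t$. Then*
$$\mathrm{TV}(p,q)\le2\Big(\mathrm E_p\sum_th^2(p_t,q_t)\Big)^{1/2}.$$

*Proof.* Under $p$, let $\rho_t=\sqrt{q_t(o_t)/p_t(o_t)}$ and $L_t=\rho_1\cdots\rho_t$, with $L_0=1$. Condition on the past, and write $x=L_{t-1}$ and $h^2=h^2(p_t,q_t)$. Then $\mathrm E[1-\rho_t]=h^2/2$ and $\mathrm E[(1-\rho_t)^2]\le h^2$. If $x\le1$,
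$$\mathrm E[(1-x\rho_t)^2]\le(1-x)^2+x(1-x)h^2+x^2h^2\le(1-x)^2+h^2.$$
If $x>1$, then $(1-x\rho_t)_+\le|1-\rho_t|$. In both cases, $(1-L_t)_+^2$ increases by at most $h^2$ in expectation. For the final value $L$, we have $\mathrm{TV}(p,q)=\mathrm E_p[(1-L^2)_+]\le2\,\mathrm E_p[(1-L)_+]$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 10.** *Let $A$ be an algorithm on $m$ points, let $n\ge2m$, and fix $z\in Z^n$. Let $Q$ be the output law of $A$ on $(z_{j_1},\dots,z_{j_m})$, with independent indices uniform on $[n]$. Let $Q^{-i}$ be the output law with indices uniform on $[n]\setminus\{i\}$. Then $\sum_ih^2(Q,Q^{-i})\le4\,\mathrm{Inf}(A)$.*

*Proof.* Fix $i$. Let $p_v$ be the probability that $i$ is drawn exactly $v$ times, and let $Q_v$ be the output law given this event. Thus $Q_0=Q^{-i}$. For $1\le v\le m$,
$$\frac{(v+1)p_{v+1}}{vp_v}=\frac{m-v}{v(n-1)}\le\frac12.$$
By convexity, the triangle inequality and the Cauchy–Schwarz inequality,
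$$h^2(Q,Q_0)\le\sum_vvp_v\sum_{u=1}^vh^2(Q_u,Q_{u-1})\le2\sum_{u\ge1}up_u\,h^2(Q_u,Q_{u-1}).$$

Let $e_l$ be the squared Hellinger distance between the values of $A$ before and after replacing $j_l$ by a uniform index different from $j_l$. Suppose $i$ occurs $u$ times. Replacing a uniformly chosen occurrence in this way gives a sequence distributed as one conditioned on $u-1$ occurrences. By joint convexity, the last sum is at most $\sum_l\mathrm E[1_{j_l=i}\,e_l]$. Summing over $i$ gives
$$\sum_ih^2(Q,Q^{-i})\le2\sum_l\mathrm E[e_l]=\frac{2n}{n-1}\,\mathrm{Inf}_{\widehat P}(A)\le4\,\mathrm{Inf}(A),$$
where $\widehat P$ is the empirical distribution of $z$. ∎

## C. Influence and privacy

**Lemma 11.** *If $p(W)\le e^\epsilon q(W)+\delta$ and $q(W)\le e^\epsilon p(W)+\delta$ for all $W$, then $h^2(p,q)\le\epsilon^2+4\delta$.*

*Proof.* On the set where $p\ge q$, let $\tilde p=\min(p,e^\epsilon q)$. There, $\sum(p-\tilde p)\le\delta$ and
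$$(\sqrt p-\sqrt q)^2\le2(p-\tilde p)+2\tilde p\,(\epsilon/2)^2.$$
This set contributes at most $2\delta+\epsilon^2/2$. By symmetry, so does its complement. ∎

**Lemma 12.** *Let $g_1,\dots,g_R\colon Z\to[0,1]$, let $c_1,\dots,c_R$ be known reals, and let $\gamma,\epsilon\in(0,1]$. There is an $(\epsilon,0)$-private algorithm on $O(\log(2R)/(\gamma^2\epsilon))$ points that selects $r$ to minimize $\mathrm E_P[g_r]+c_r$, with expected shortfall at most $\gamma$.*

*Proof.* On a sample $S$ of size $m$, select $r$ with probability proportional to $\exp(-\epsilon m(\mathrm E_S[g_r]+c_r)/2)$. This is the exponential mechanism of McSherry & Talwar (2007). It is $(\epsilon,0)$-private, and its expected empirical shortfall is at most $2\log R/(\epsilon m)$. By Hoeffding's lemma, $\mathrm E\max_r|\mathrm E_S[g_r]-\mathrm E_P[g_r]|\le\sqrt{\log(2R)/(2m)}$. The expected shortfall is at most the first bound plus twice the second. ∎

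*Proof of Proposition 3.* Clearly (c) implies (a).

**(a) implies (b).** Run a $(1,\delta)$-private algorithm on $m=m(\delta)$ points drawn without replacement from $M$ points. This preserves its accuracy and makes it $(2m/M,\delta m/M)$-private (Balle et al., 2018). By Lemma 11, the influence is at most $4m^2/M+4\delta m$. Choose $\delta$ small and then $M$ large.

**(b) implies (c).** Let $A$ be as in (b), and let $\bar A=\mathrm E[A(z)]$ be its output law under $P$. Apply the Efron–Stein inequality to $\sqrt{A(z)(o)}$ and sum over $o$. For independent $z,z'\sim P^m$, this gives $\mathrm E[h^2(A(z),A(z'))]\le1/144$. Hence
$$\mathrm E\big[\mathrm{TV}(A(z),\bar A)\big]\le1/12.\tag{4}$$

Let $b=\lceil\log(2/\delta)/\epsilon\rceil$. Evaluate $A$ on $6b$ disjoint blocks to obtain distributions $a_1,\dots,a_{6b}$. Let $a_{(r)}(o)$ be the $r$th largest of the numbers $a_l(o)$. Let $\nu(r)\propto e^{-\epsilon|r-3b|}$ be a distribution on $\{2b,\dots,4b\}$, so that $\nu(2b)\le\delta/2$. Return $o$ with probability
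$$q(o)=\tfrac16\sum_r\nu(r)\,a_{(r)}(o),$$
and return a failure symbol $\bot$ otherwise. Since $\sum_oa_{(r)}(o)\le6b/r\le3$, we have $q(O)\le1/2$.

We first check privacy. Changing one example changes one $a_l$, so $a_{(r)}\le a'_{(r-1)}$, where primes refer to the neighboring input. Treating $r=2b$ separately gives $q(W)\le e^\epsilon q'(W)+\delta/4$ for all $W\subseteq O$. The reverse inequality for $W=O$, together with $q'(O)\le q'(\bot)$, gives
$$q(\bot)\le q'(\bot)+(1-e^{-\epsilon})q'(O)+\delta/4\le e^\epsilon q'(\bot)+\delta/4.$$
The procedure is thus $(\epsilon,\delta)$-private.

We now check accuracy. For $r\le4b$, at least $2b$ of the numbers $a_l(o)$ are at most $a_{(r)}(o)$. Therefore
$$(\bar A(o)-a_{(r)}(o))_+\le\frac1{2b}\sum_l(\bar A(o)-a_l(o))_+.$$
By (4), the sum of the right-hand side over $o$ has expectation at most $1/4$. The set $W=\{o:\Delta(o,P)\le2\alpha\}$ has $\bar A(W)\ge1/2$, so $\mathrm E[q(W)]\ge1/24$.

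Repeat the procedure $\lceil24\log(2/\alpha)\rceil$ times on disjoint data, replacing $\bot$ by an arbitrary output. With probability at least $1-\alpha$, some candidate lies in $W$. Select among the candidates on further data, using Lemma 12 with $\gamma=\alpha$. The result is $4\alpha$-accurate. It is $(\epsilon,\delta)$-private because each example is used in only one step. Since $\alpha$ is arbitrary, (c) follows. ∎

**Lemma 13.** *A nontrivial problem with constant $\alpha_0$ has $s(k,\alpha_0/2)\ge\alpha_0\sqrt k/5$.*

*Proof.* For the task witnessing nontriviality, let $A$ be $\alpha_0/2$-accurate on $m$ points, with influence at most $m/k$. Fix any $P_0$. Choose $P_1$ so that the output law of $A$ under $P_0$ has expected excess loss at least $\alpha_0$ for $P_1$. Let $F(\lambda)$ be the expectation of $\Delta(o,P_1)$ when the data come from $P_\lambda=(1-\lambda)P_0+\lambda P_1$. Then $F(0)-F(1)\ge\alpha_0/2$.

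The derivative $F'(\lambda)$ is a sum over $i$ of the expected change caused by drawing $z_i$ from $P_1$ instead of $P_0$. Each change is at most the Hellinger distance between the two values of $A$. Moreover,
$$P_\lambda\times P_\lambda\ge\lambda(1-\lambda)(P_0\times P_1+P_1\times P_0).$$
The Cauchy–Schwarz inequality gives
$$|F'(\lambda)|\le\sqrt{\frac{m\,\mathrm{Inf}_{P_\lambda}(A)}{2\lambda(1-\lambda)}}\le\frac m{\sqrt{2k\lambda(1-\lambda)}}.$$
Integrating over $[0,1]$ yields $\alpha_0/2\le\pi m/\sqrt{2k}$. ∎

## D. Convergence analysis

**Lemma 14.** *Let $\mathsf p$ be a distribution on $Z$, let $\gamma\in(0,1)$, and let $j\le J$. There is a set $U_j(\mathsf p)\subseteq H_{2j}$ with $\log|U_j(\mathsf p)|=O(j\log(2dJ/\gamma))$ such that every $h\in H_j$ has some $u\in U_j(\mathsf p)$ with $u\ge h$ and $\mathrm E_{\mathsf p}[u-h]\le\gamma$.*

*Proof.* Include the monomial features themselves, of which there are at most $2(d+1)^j$.

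For each coordinate $a$, the sets $C=\{z\in Z:z_a\le\theta\}$ form a finite chain. Group them by the value of $\lfloor\mathsf p(C)J/\gamma\rfloor$. There are at most $J/\gamma+1$ groups. Each has a least member $C^-$ and a greatest member $C^+$, with $\mathsf p(C^+\setminus C^-)\le\gamma/J$.

Given a tree $h$, replace each question $C$ by two questions. Points of $C^-$ follow the branch for $C$, points outside $C^+$ follow the other branch, and all remaining points receive the value $1$. The new tree $u$ has at most $2j$ nodes and dominates $h$. It differs from $h$ on a set of mass at most $j\gamma/J\le\gamma$. It is described by at most $2j+1$ symbols from an alphabet of size at most $d(J/\gamma+1)+2$. ∎

*Proof of Theorem 6.* Each example is used in a single $(\epsilon,0)$-private selection, so the algorithm is $(\epsilon,0)$-private. By Lemmas 12 and 14, each block has $O(\gamma^{-4}\epsilon^{-1}\log(2d/\gamma))$ examples. Multiplying by $T$ gives the stated sample size.

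Let $\mathcal L(f)=\log\mathrm E_\mu[e^f]-\mathrm E_P[f]$ and $e(f)=\mathcal L(f)-\inf_{\mathcal F_B}\mathcal L$. The families $H_j$ are closed under $h\mapsto1-h$, and adding a constant to $f$ does not change $\mathcal L(f)$. We may therefore restrict the infimum to convex combinations $f^*$ of $0$ and the functions $Bh/\sqrt j$ with $h\in H_j$.

For the current $f$, write $\lambda(g)=\mathrm E_P[g]-\mathrm E_{\mathsf p_f}[g]$. If $j>J$, then $\lambda(Bh/\sqrt j)\le\gamma B$. If $j\le J$, the rounded feature $u$ of Lemma 14 satisfies $\lambda(u)\ge\lambda(h)-\gamma$, for every $P$. By the convexity of $\mathcal L$,
$$e(f)\le\sup_{f^*}\lambda(f^*)-\lambda(f)\le\max_{a'\in\mathcal A}\lambda(a')+\gamma B-\lambda(f).$$

The selected $a$ satisfies $|a-f|\le B$, so Hoeffding's lemma gives
$$\mathcal L(f+\eta(a-f))\le\mathcal L(f)-\eta\,(\lambda(a)-\lambda(f))+\eta^2B^2/2.$$
The shortfall of the selection is nonnegative and has mean at most $\gamma B$. Let $e_t$ be the expected positive part of $e(f)$ after $t$ steps. Combining the last two displays,
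$$e_{t+1}\le(1-\eta)e_t+2\eta\gamma B+\eta^2B^2/2.$$
Since $e_0\le B$ and $\eta\le\gamma/B$, we obtain $e_T\le\gamma B+2\gamma B+\gamma B/2\le2B\alpha$. The algorithm is thus $\alpha$-accurate.

With $\epsilon=1/\sqrt k$, Lemma 11 shows that its sample size bounds $s(k,\alpha)$. Theorem 2 gives the upper bound on $n(k,\alpha)$.

For the lower bound, take two points with the uniform prior. Every output has a nonnegative average relative log-loss on them, while each point has a comparator with negative loss. The problem is therefore nontrivial, and Theorem 1 and Lemma 13 apply. ∎

## E. A family of VC-dimension two

We use the following result of Bun et al. (2015). Suppose that a $(0.1,1/(50n^2))$-private algorithm, given any $n$ elements of $[M]$, returns a number between their minimum and maximum with probability at least $3/4$. Then $n=\Omega(\log^*M)$.

*Proof of Theorem 7.* **The features.** For each prime $p\equiv1\pmod4$, there are $(p+1)$-regular graphs of arbitrarily large girth whose random walk operator $Q$ has norm at most $\lambda=2\sqrt p/(p+1)$ on functions of mean zero (Lubotzky et al., 1988). Choose $p$ so that $\lambda\le1/(400M)$.

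Let $Z_M$ be the vertex set of such a graph, and let $\mu$ be uniform on it. Each feature is the indicator of a path with at most $M$ vertices together with all its neighbors. Take the girth larger than $2M+3$, and large enough that each feature has $\mu$-mass at most $e^{-B}$.

We claim that no three vertices are shattered. Suppose all three lie in one feature. That feature spans a tree consisting of a path with leaves attached. Choose two of the three vertices at maximal distance in this tree. The third is within distance one of an interior vertex of the path joining them. By the girth condition, any feature containing the first two contains this joining path, and its defining path contains all the interior vertices. It therefore contains the third vertex.

**The reduction.** Suppose the problem is privately learnable. By Proposition 3(c), there is an $m$, independent of $M$, and a $(0.1,1/(5000m^4))$-private algorithm on $m$ points whose excess log-loss is at most $1$ with probability at least $0.9$.

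Given $n=10m^2$ elements of $[M]$, draw a stationary random walk $v_1,\dots,v_M$. Draw $m$ input positions independently and uniformly. For each drawn element $i$, pass a uniform neighbor of $v_i$ to the algorithm, and let $f$ be its output. Set
$$U=\{v:\mathsf p_f(v)\ge8\mu(v)\},\qquad W=\{v:(Q1_U)(v)\ge1/2\}.$$
Then $\mu(U)\le1/8$, and Chebyshev's inequality gives $\|1_W\|\le2\lambda$ in $L_2(\mu)$.

Let $\tau=1/(100M)$, and define $F_0=0$ and
$$F_{r+1}=\max\{1_W,\ 100(QF_r-\tau)\}.$$
This sequence is nondecreasing. If $\|F_r\|\le4\lambda$, then $F_r$ has mean at most $\tau$, so $\|(QF_r-\tau)_+\|\le\lambda\|F_r\|$. It follows that $\|F_{r+1}\|\le2\lambda+400\lambda^2\le4\lambda$. The sequence therefore has a finite limit $F$, which satisfies
$$F\ge1_W,\qquad QF\le F/100+\tau.\tag{5}$$

Return an index $i$ maximizing $F(v_i)$. If some input position was drawn twice, return $1$ instead. This happens with probability at most $0.05$. Otherwise each input affects at most one example, so the reduction is $(0.1,1/(50n^2))$-private.

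**Correctness.** Let $a$ and $b$ be the least and greatest inputs. The walk backtracks with probability at most $M/(p+1)\le0.01$. If it does not, the examples are independent draws from a distribution $P$ supported on one feature $h$. The comparator $Bh$ has relative log-loss at most $\log2-B$ under $P$. With probability at least $0.9$, therefore,
$$\mathrm E_P\big[B-\log(\mathsf p_f/\mu)\big]\le1+\log2.$$
The integrand is nonnegative and $B\ge6$, so Markov's inequality gives $P(U)\ge1/2$. Hence some $v_i$ with $a\le i\le b$ lies in $W$, and $F^*=\max_{a\le i\le b}F(v_i)\ge1$.

Condition now on $v_a,\dots,v_b$ and $f$, and suppose $F^*\ge1$. Beyond either endpoint, the walk is still a simple random walk. By (5),
$$\mathrm E[F(v_{b+r})]\le100^{-r}F^*+100\tau/99.$$
By Markov's inequality and a union bound, the walk meets a value at least $F^*$ to the right of $b$ with probability at most $2/99$. The same holds to the left of $a$.

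The total failure probability is at most $0.05+0.01+0.1+4/99<1/4$. Since $n$ does not depend on $M$, this contradicts the result of Bun et al. (2015). The problem is thus not privately learnable, and the lower bound in the second case of Theorem 4 applies. ∎
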